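# LYAPUNOV EXPONENTS OF SMOOTHING VIA THE DRIVING NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smoother that shifts the driving noise of a simulator is itself a dynamical system, and it may inherit the simulator's chaos. We ask how much information the observations must carry to remove that chaos. For every smooth diffusion on a closed manifold, with noise of any rank, we show that the optimal shift lowers the mean log-Jacobian by exactly twice the mutual information between the noise and the record. In a small-noise limit, the sampler stays chaotic unless the information rate reaches *half* the sum of the positive Lyapunov exponents. This requires no hyperbolicity. With one unstable direction the threshold is sharp: the growth rate falls from $\lambda$ to $(\lambda-2\iota)^+$, where $\iota$ is the realized information rate. Conditioning can also create chaos. When the simulator is Brownian motion, a weak sensor can give the sampler a positive Lyapunov exponent if and only if the dimension is at least three.

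## 1 INTRODUCTION

Smoothing is often applied to chaotic systems. Weather and ocean models amplify small errors exponentially, and observations are brought in partly to hold this growth in check (Carrassi et al., 2008). When the smoother is itself a simulation, its own error growth matters. It decides whether rollouts with a common seed stay together, and whether derivatives through a long rollout are usable.

For linear–Gaussian models the answer is classical. The conditioned dynamics are the closed loop of a quadratic regulator, which is stable under stabilizability and detectability. Every unstable mode is then resolved, and the information rate is at least the sum of the unstable exponents (Wan et al., 2022). A chaotic system on a bounded state space is different. A poor sensor captures only part of the information that the dynamics produce, and the posterior can be far from Gaussian.

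Brownian Smoothing (Anonymous, 2026) makes the nonlinear question precise. It draws a posterior path in one rollout by shifting the simulator's noise, and its optimal shift converges to Doob's $h$-transform. For each record it therefore defines a stochastic flow. That work measures the error in the law of one path. We study the Lyapunov exponents of the flow.

We first show that each nat of information removes two nats of volume growth. We then show that for small noise this contraction falls on the unstable directions, which gives the threshold at one half. Finally, we show that the individual exponents need not all decrease, and we find the dimensions in which weak observations create chaos. None of the results assumes log-concavity or a bound on posterior curvature. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 PROBLEM STATEMENT

The state evolves on a closed Riemannian manifold according to

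$$dX_t=b(X_t)\,dt+\sum_{l=1}^r\sigma_l(X_t)\circ dW_t^l, \tag{1}$$

with smooth vector fields. The record $Y$ consists of conditionally independent observations $Y_m\sim g(y\mid X_m)\,\nu(dy)$ at times $m=1,\dots,N$, where $\nu$ is a probability measure. We assume that $\|\log g(y\mid\cdot)\|_{C^k}$ has all exponential moments under $\nu$, for every $k$. Smooth measurements with Gaussian noise qualify.

Let $h(t,x)$ be the likelihood of the observations after time $t$ given $X_t=x$. Put $u_l=\sigma_l\log h$, with vector fields acting as derivatives. The optimal sampler is

$$dX_t=\Big(b+\sum_l u_l\sigma_l\Big)(t,X_t)\,dt+\sum_l\sigma_l(X_t)\circ dB^l_t. \tag{2}$$

We draw $(X_0,W,Y)$ from the model and set $B=W-\int u\,dt$. Given $(X_0,Y)$, the process $B$ is Brownian (Anonymous, 2026, Proposition 2). One path is thus both a simulation and a posterior rollout.

The information that the record carries about the noise up to time $T$ is

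$$i_T=\log\frac{p(Y\mid X_0,W_{[0,T]})}{p(Y\mid X_0)}=\int_0^Tu\cdot dB+\frac12\int_0^T|u|^2dt. \tag{3}$$

The second form is Girsanov's formula. Its mean is $I_T=I(W_{[0,T]};Y\mid X_0)$.

Let $J_T$ be the derivative of $X_T$ in $X_0$ under equation 1, with $W$ fixed. Let $M_T$ be the same derivative under equation 2, with $B$ and $Y$ fixed. Our goal is to compare $M_T$ with $J_T$.

## 3 THE INFORMATION IDENTITY

### 3.1 Continuous time

For volumes the comparison is exact.

**Theorem 1 (Sum rule).** *For every $T$,*

$$\mathbb E\log\det(J_T^{-1}M_T)=-2I_T. \tag{4}$$

If the noise acts along a direction that the dynamics preserve, this direction receives the whole contraction.

**Corollary 1.** *Suppose $r=1$, $|\sigma|$ is a nonzero constant, and $[b,\sigma]=-\lambda\sigma$. Then $J_T$ stretches $\sigma$ by $e^{\lambda T}$, while*

$$\mathbb E\log\frac{|M_T\,\sigma(X_0)|}{|\sigma|}=\lambda T-2I_T .$$

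An example is the geodesic flow of a compact hyperbolic surface, with noise along the unstable horocycles. Here $\lambda=1$, and $M_T$ is triangular in the frame of unstable, flow and stable directions. The mean growth rates of its diagonal entries are $1-2I_T/T$, $0$ and $-1$. The unstable direction becomes contracting at half a nat per unit time, for every sensor, noise level and horizon.

### 3.2 Finite grid

Consider the Euler chain on the flat torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with constant $\sigma$ and Gaussian inputs $\varepsilon_k$. Let $\pi_k$ be the law of $\varepsilon_k$ given $(X_k,Y)$, with mean $m_k$ and covariance $C_k$. Write $I=I(\varepsilon;Y\mid X_0)$, and let $R=\sum_k\mathbb E\,D_{\rm KL}(\pi_k\|\mathcal N(m_k,I_r))$ be the mean residual of Brownian Smoothing.

**Proposition 1.** *The optimal mean shift multiplies the Jacobian determinant of step $k$ by $\det C_k$. Along posterior paths,*

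$$-2I\le\sum_k\mathbb E\log\det C_k\le-2I+2R .$$

The residual that measures the sampler's error therefore also bounds the defect in the sum rule.

## 4 THEORETICAL ANALYSIS

Volume contraction alone does not decide whether a flow is chaotic. We now ask where the contraction goes. Throughout this section,

$$dX_t=b(X_t)\,dt+\gamma\,dW_t\quad\text{on }\mathbb T^d,\qquad 0<\gamma\le1,$$

and $X_0$ has the stationary law $\mu_\gamma$. The record is infinite (Appendix B.2) and $T$ is an integer. Then $I_T=\iota T$, where $\iota$ is the information rate. The sampler's Lyapunov exponents are defined by

$$\hat\lambda_1+\dots+\hat\lambda_j=\lim_{T\to\infty}T^{-1}\,\mathbb E\log\|\wedge^jM_T\|.$$

### 4.1 Small noise and the threshold at one half

Small noise need not make $\iota$ small, because an unstable flow amplifies a perturbation until the sensor can see it. Let $\Sigma(M)=\sum_j\log^+s_j(M)$ be the total stretching of a matrix with singular values $s_j$. We call a random quantity $\mathcal E$ *negligible*, and write $\mathcal E=o(T)$, if

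$$\lim_{T\to\infty}\limsup_{\gamma\to0}T^{-1}\mathbb E|\mathcal E|=0 .$$

**Theorem 2 (Threshold at one half).** *Fix $b$ and $g$. Every sequence $\gamma\to0$ has a subsequence along which $\mu_\gamma$ converges to an invariant measure $\mu$ of $\dot x=b(x)$ and the following hold.*

*(a) Let $\Lambda$ be the $\mu$-average of the sum of the positive Lyapunov exponents. Then*

$$\mathbb E\,\Sigma(M_T)\ge(\Lambda-2\iota)\,T-o(T).$$

*(b) Suppose $\mu$ is ergodic and nonatomic, with one positive exponent $\lambda$, one zero exponent, and all others negative. Then $-o(T)\le i_T\le\lambda T+o(T)$ and*

$$\log^+\|M_T\|=(\lambda T-2i_T)^++o(T). \tag{5}$$

*Moreover, $\limsup_{\gamma\to0}(\hat\lambda_1+\iota)\le\lambda$.*

Part (a) holds for every smooth drift. A sensor with capacity below $\Lambda/2$ cannot stop exponential stretching, whatever it measures.

Part (b) gives the exact growth. The record can carry at most $\lambda$ nats per unit time, and half of that amount already ends exponential growth. Stabilizing the sampler thus takes half of the expansion rate, whereas data-rate theorems for control require all of it (Nair & Evans, 2004).

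### 4.2 Weak sensors and the creation of chaos

Now take $b=0$ and $\gamma=1$. The simulator is Brownian motion, so $J_T$ is the identity. Let

$$g(y\mid x)=1+\epsilon\psi(x,y),\qquad\int\psi(x,y)\,\nu(dy)=0,$$

where $\psi$ and all its $x$-derivatives are bounded. For $k\in\mathbb Z^d\setminus\{0\}$, let $p_k=\int|\hat\psi(k,y)|^2\nu(dy)$, and assume that some $p_k$ is positive.

Let $w$ be the probability measure that gives the direction $k/|k|$ weight proportional to $p_k$. We call the sensor *isotropic* if $w$ has the same fourth moments as the uniform measure on the sphere.

**Theorem 3 (Critical dimensions).**

*(a) If $d\le2$, then for every $\psi$ we have $\hat\lambda_1\le0$ for all small $\epsilon$.*

*(b) If $d\ge3$, then for some $\psi$ we have $\hat\lambda_1>0$ for all small $\epsilon>0$. The observation can be taken to be the state plus independent noise.*

*(c) Isotropic sensors exist in every dimension, and for them*

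$$\lim_{\epsilon\to0}\frac{\hat\lambda_j}{\iota}=\frac{2(d-4j)}{d(d+2)},\qquad j=1,\dots,d. \tag{6}$$

By part (c), every sufficiently weak isotropic sensor creates chaos when $d\ge5$, and about a quarter of the exponents become positive. The simulator moves all points rigidly, so this instability comes entirely from conditioning.

## 5 DISCUSSION AND LIMITATIONS

We have related the stability of a posterior sampler to the information in its record. The relevant quantity is available during training, since the minimum of the continuous-time control loss in Brownian Smoothing is $-I_T$. Comparing it with half of the simulator's expansion rate gives a test for persistent chaos.

The results concern the population optimum and do not cover errors in a learned control. Theorem 2 sends the noise to zero before the window grows. Its last assertion bounds the exponent at fixed noise from above, but we have not proved the lower bound in that order of limits. We have also not shown that $i_T/T$ concentrates uniformly in $\gamma$, which is why equation 5 uses the realized information. Theorem 3 leaves strong sensors in the plane open.

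## REFERENCES

Anonymous. Brownian Smoothing via the driving noise. Submission to ICLR 2027, 2026.

L. Arnold. *Random Dynamical Systems*. Springer, 1998.

R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 33, 1997.

P. Baxendale and T. E. Harris. Isotropic stochastic flows. *Ann. Probab.*, 14, 1986.

J.-M. Bismut. *Large Deviations and the Malliavin Calculus*. Birkhäuser, 1984.

A. Carrassi, M. Ghil, A. Trevisan, and F. Uboldi. Data assimilation as a nonlinear dynamical systems problem. *Chaos*, 18, 2008.

R. Chetrite, J.-Y. Delannoy, and K. Gawędzki. Kraichnan flow in a square: an example of integrable chaos. arXiv:nlin/0606015, 2006.

A. Comtet, J.-M. Luck, C. Texier, and Y. Tourigny. The Lyapunov exponent of products of random 2×2 matrices close to the identity. arXiv:1208.6430, 2012.

F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. arXiv:1411.1340, 2014.

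U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 14, 1986.

Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu. Sensing-limited control of noiseless linear systems under nonlinear observations. arXiv:2601.12782, 2026.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 190, 2024.

S. K. Mitter and N. J. Newton. Information and entropy flow in the Kalman–Bucy filter. *J. Stat. Phys.*, 118, 2005.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 2004.

L. Oljača, T. Kuna, and J. Bröcker. Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics. arXiv:2103.01190, 2021.

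A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065, 2026.

N. Wan, D. Li, and N. Hovakimyan. An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships. arXiv:2201.00995, 2022.

A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Mat. Sb.*, 93, 1974.

## A RELATED WORK

**Information and instability.** Identities between information rates, Riccati equations and unstable eigenvalues are known for linear systems (Mitter & Newton, 2005; Wan et al., 2022). The linear analogue of Theorem 1 is a trace identity of this kind. Data-rate theorems concern a causal controller and require the full expansion rate (Nair & Evans, 2004; Li et al., 2026). We know of no earlier nonlinear sum rule or threshold at one half for posterior samplers.

**Stability of inference.** Filter stability concerns the forgetting of initial laws (Atar & Zeitouni, 1997; Oljača et al., 2021). It holds in every example of Theorem 3, so it does not imply stable rollouts. Carrassi et al. (2008) study the exponents of particular assimilation schemes. Lipschitz bounds for Föllmer and diffusion samplers rely on log-concavity or perturbations of it (Mikulincer & Shenfeld, 2024; Stéphanovitch, 2026).

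**Stochastic flows.** Flandoli et al. (2014) relate negative exponents to synchronization. The limiting flow in Theorem 3 is a potential Kraichnan flow. Its isotropic spectrum, including the critical dimension four, is due to Le Jan (1985) and Baxendale & Harris (1986). The new content of part (c) is the reduction to that flow and the normalization by information. Chetrite et al. (2006) and Comtet et al. (2012) express anisotropic planar exponents through special functions. Part (a) needs their sign for all potential covariances, which we establish directly.

**Techniques.** Lemma 1 uses the variation of Bismut (1984). Lemma 2 uses the forward–backward decomposition of Lyons & Zheng (1988). Lemma 3 uses a corrector in the manner of Zvonkin (1974). Liouville's formula, Oseledets' theorem and the Furstenberg–Khasminskii formula are in Arnold (1998).

## B PROOFS

### B.1 Proofs of the identities

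**Theorem 1.** Liouville's formula gives

$$\log\det J_T=\int_0^T\operatorname{div}b\,dt+\sum_l\int_0^T\operatorname{div}\sigma_l\circ dW^l .$$

The formula for $M_T$ has $B$ in place of $W$, and the additional drift terms $\operatorname{div}(u_l\sigma_l)=\sigma_lu_l+u_l\operatorname{div}\sigma_l$. Since $dW=dB+u\,dt$,

$$\log\det(J_T^{-1}M_T)=\int_0^T\sum_l\sigma_lu_l\,dt=\int_0^T\Big(\sum_l\frac{\sigma_l^2h}{h}-|u|^2\Big)dt. \tag{7}$$

Given $X_t=x$, the future observations have density $h(t,x)$. Hence $\mathbb E[\sigma_l^2h/h\mid X_t]=\sigma_l^21=0$. The moment assumption justifies differentiating under the integral. Equation 3 completes the proof. □

**Corollary 1.** For any vector field $U$,

$$d\big(M_t^{-1}U(X_t)\big)=M_t^{-1}\big([b+u\sigma,U]\,dt+[\sigma,U]\circ dB\big).$$

Since $[b+u\sigma,\sigma]=-(\lambda+\sigma u)\sigma$, we get

$$M_T\sigma(X_0)=e^{\lambda T+\int_0^T\sigma u\,dt}\,\sigma(X_T).$$

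Now apply equations 7 and 4. Setting $u=0$ gives the claim for $J_T$. In the geodesic example, the same formula and the $\mathfrak{sl}_2$ relations give the triangular form. □

**Proposition 1.** Let $F(x)=x+\Delta b(x)$. The future likelihood at step $k$ has the form $\bar h(F(x))$, where $\bar h$ is a convolution with $\mathcal N(0,\Delta\sigma\sigma^\top)$. Gaussian integration by parts gives

$$m_k=\sqrt\Delta\,\sigma^\top\nabla\log\bar h,\qquad C_k=I_r+\Delta\,\sigma^\top(\nabla^2\log\bar h)\,\sigma .$$

The step has Jacobian $(I_d+\Delta\sigma\sigma^\top\nabla^2\log\bar h)\,DF$, whose first factor has determinant $\det C_k$.

The terms $\iota_k=I(\varepsilon_k;Y\mid X_k)$ sum to $I$. Gaussians maximize entropy, so $\iota_k\ge-\frac12\mathbb E\log\det C_k$. In the other direction,

$$\mathbb E\log\det C_k\le\mathbb E\operatorname{tr}(C_k-I_r)=-\mathbb E|m_k|^2,$$

and $I=R+\frac12\sum_k\mathbb E|m_k|^2$. □

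### B.2 Infinite records

In Section 4 the time-one transition kernel is smooth and positive. It strictly contracts Hilbert's projective metric, while multiplication by a likelihood preserves that metric (Atar & Zeitouni, 1997). Hence $h(t,\cdot)$ converges as $N\to\infty$, up to normalization and with all derivatives.

For fixed $\gamma$, the derivatives of $\log h$ at integer times are bounded uniformly in $N$ and the record. Between integer times they are bounded by a function of the next observation that has all moments. Equations 2, 3 and 4 therefore pass to the limit.

Write $u_t=\gamma\nabla\log h(t,X_t)$ and $H_t=\gamma^2\nabla^2\log h(t,X_t)$. These processes are stationary under integer shifts, and

$$\dot M_t=\big(Db(X_t)+H_t\big)M_t .$$

### B.3 Two estimates uniform in the noise

Let $\varphi_s$ be the flow of $b$. For a Lipschitz path $z:[0,\infty)\to\mathbb R^d$ with compact support, put $\alpha_s=Db(\varphi_sx)z_s-\dot z_s$. Define

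$$c(x,e)=\inf\{\|\alpha\|_{L^2}:z_0=e\},$$

the cost of steering the perturbation $e$ to zero. The path $z_s=(1-s)^+e$ shows that $c(x,e)\le C|e|$. Constants $C$ depend only on $b$ and $g$.

**Lemma 1.** *For all $t,x,\gamma$, we have $\mathbb E[|u_t|^2+\|H_t\|^2\mid X_t=x]\le C$. If $x_\gamma\to x$ as $\gamma\to0$, then conditionally on $X_t=x_\gamma$,*

$$\limsup\|H_te\|_{L^2}\le C\,c(x,e),\qquad\big\|\big(e^\top H_te+c(x,e)^2\big)^-\big\|_{L^2}\to0 .$$

*Proof.* Take paths $z,z'$ starting at $e,e'$, and let $\zeta=\theta z+\theta'z'$. Subtract $\gamma\zeta$ from the diffusion started at $x+\gamma\zeta_0$. The result starts at $x$, and its drift is $b+\gamma a$, where

$$a_s=\frac{b(X_{t+s}+\gamma\zeta_s)-b(X_{t+s})}{\gamma}-\dot\zeta_s .$$

Girsanov's theorem and Bayes' formula give

$$\frac{h(t,x+\gamma\zeta_0)}{h(t,x)}=\mathbb E[e^\Xi\mid X_t=x,Y],$$

$$\Xi=\int a\cdot dW-\frac12\int|a|^2ds+\sum_{m>t}\log\frac{g(Y_m\mid X_m+\gamma\zeta_{m-t})}{g(Y_m\mid X_m)} .$$

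The sum is finite, so the identity extends to infinite records by martingale convergence.

Differentiate the logarithm at $\theta=\theta'=0$. The sensor terms and the term containing $D^2b$ are $O(\gamma)$ in every $L^p$. So is the error from replacing $X_{t+s}$ by $\varphi_sx$. With $\xi=\int\alpha\cdot dW$ and $\xi'=\int\alpha'\cdot dW$, we obtain

$$e\cdot u_t=\mathbb E[\xi\mid X_t,Y]+O(\gamma),$$

$$e^\top H_te'=\operatorname{Cov}(\xi,\xi'\mid X_t,Y)-\int\alpha\cdot\alpha'\,ds+O(\gamma).$$

For fixed $z,z'$, the errors are uniform in $t$ and $x$.

Given $X_t$ alone, $\xi$ and $\xi'$ are Gaussian. The conditional covariance therefore has $L^2$ norm at most $\|\xi\|_4\|\xi'\|_4=\sqrt3\,\|\alpha\|_{L^2}\|\alpha'\|_{L^2}$. Linear paths $z,z'$ give the first claim. A nearly optimal $z$ and a linear $z'$ give the second, since $\alpha$ is continuous in $x$. Taking $z'=z$ gives the third, since a variance is nonnegative. □

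The next lemma shows that the sum rule also holds along individual paths.

**Lemma 2.** $\big\|\int_0^T\operatorname{tr}H_t\,dt+2i_T\big\|_{L^2}\le C\sqrt T$.

*Proof.* Let $\rho_t$ be the density of $X_t$ given the observations up to time $t$, and let $\eta_t=\gamma\nabla\log\rho_t(X_t)$.

Between observations, the differential entropy of $\rho_t$ has derivative

$$\int\Big(\operatorname{div}b+\frac{\gamma^2}2|\nabla\log\rho_t|^2\Big)\rho_t\,dx .$$

Each observation lowers its mean by at most $\sup_x\int g\log g\,d\nu$. By concavity and stationarity, its mean at time $T$ is at most its initial value. Hence $\mathbb E\int_0^T|\eta|^2dt\le CT$.

Given $Y$, the process $X$ has drift $b+\gamma u$ and a smooth positive density proportional to $\rho_th(t,\cdot)$. Time reversal negates the drift and adds $\gamma^2$ times the gradient of the log-density (Haussmann & Pardoux, 1986). The reversal on $[0,T]$ thus has drift $-b+\gamma\eta$ and is driven by a Brownian motion $\hat B$.

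The left and right Riemann sums for $\gamma^{-1}\int u\cdot dX$ converge, respectively, to

$$\int u\cdot\Big(\frac b\gamma+u\Big)dt+\int u\cdot dB,\qquad\int u\cdot\Big(\frac b\gamma-\eta\Big)dt-\int u\cdot d\hat B .$$

The second minus the first is the covariation $\int\operatorname{tr}H\,dt$. Using equation 3 and $u\,dt=dW-dB$,

$$\int_0^T\operatorname{tr}H\,dt+2i_T=\int(u+\eta)\cdot dB-\int u\cdot d\hat B-\int\eta\cdot dW .$$

Each term is an Itô integral in its own filtration. For the last one, $\eta$ is adapted to the past of $(X,Y)$, in which $W$ is Brownian. Itô's isometry and Lemma 1 complete the proof. □

### B.4 Proof of Theorem 2

By Lemma 1, the variables $\Sigma(M_T)/T$, $\log^+\|M_T\|/T$ and $i_T/T$ are bounded in $L^2$. It therefore suffices to prove negligibility in probability.

**The subsequence.** The stationary sequence $D_k=\int_k^{k+1}\operatorname{tr}H\,dt$ is bounded in $L^2$. Choose a subsequence along which both $\mu_\gamma$ and the law of $(D_k)$ converge. Apply Birkhoff's theorem to the stationary limit, and note that $\max_{k<T}\int_k^{k+1}\|H\|\,dt=O(\sqrt T)$ in $L^2$. With Lemma 2 this gives

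$$\sup_{t\le T}\Big|\int_0^t\operatorname{tr}H\,ds+\frac{2t}{T}\,i_T\Big|=o(T). \tag{8}$$

**Triangular form.** Couple the initial states so that $X_0\to x_0\sim\mu$ almost surely, independently of all other randomness. Then $X_t\to x_t=\varphi_tx_0$, and $\mu$ is invariant. Let

$$S(x)=\Big\{e:\sup_{s\ge0}|D\varphi_s(x)e|<\infty\Big\},$$

and let $\Pi_t$ be the orthogonal projection onto $S(x_t)$.

For $e\in S(x)$, the path $z_s=(1-s/L)^+D\varphi_s(x)e$ has cost $O(L^{-1/2})$. Hence $c(x,e)=0$. Lemma 1, applied conditionally on $(x_0,X_t)$, and dominated convergence give $\mathbb E\int_0^T\|H_t\Pi_t\|\,dt\to0$.

Let $\bar M$ solve

$$\dot{\bar M}_t=\big(Db(x_t)+H_t(I-\Pi_t)\big)\bar M_t,\qquad\bar M_0=I .$$

Since $\int_0^T\|H\|\,dt$ is tight, Grönwall's inequality gives $M_T-\bar M_T\to0$ in probability for fixed $T$. Moreover, $\bar M_t$ agrees with $D\varphi_t$ on $S(x_0)$, which it maps onto $S(x_t)$.

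**Part (a).** By Oseledets' theorem, $S(x_0)$ contains every vector with a negative exponent and none with a positive exponent. The determinant of $D\varphi_T$ on the quotient by $S$ therefore has logarithm $\Lambda(x_0)T+o(T)$, where $\Lambda(x_0)$ is the sum of the positive exponents at $x_0$.

By Liouville's formula, the determinant of $\bar M_T$ on this quotient has the additional factor $\exp\int_0^T\operatorname{tr}\big(H(I-\Pi)\big)dt$. The determinant of a map on a quotient is at most $e^{\Sigma}$ of the map. Since $\Sigma$ is Lipschitz, equation 8 gives

$$\Sigma(M_T)\ge\Lambda(x_0)T-2i_T-o(T).$$

Taking expectations proves (a).

**Growth in part (b).** Here $S$ is spanned by the stable space and by $b$, so it has codimension one. Let $n_t$ be a continuous unit normal and let $q_t=n_t^\top Db(x_t)n_t$. Then $\dot n=-Db^\top n+qn$, and $\int_0^tq\,ds=\lambda t+o(t)$ almost surely.

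Write $\bar M_tn_0=a_tn_t+s_t$ with $s_t\in S(x_t)$. The equation for $\bar M$ gives

$$\log a_t=\int_0^t(q+n^\top Hn)\,ds,\qquad s_T=\int_0^Ta_t\,D\varphi_{T-t}(x_t)f_t\,dt,$$

where $f_t=\Pi_t(Db\,n+Hn-\dot n)$ has norm at most $C+\|H_t\|$. By equation 8, uniformly in $t\le T$,

$$\log a_t=\frac tT(\lambda T-2i_T)+o(T).$$

We also have $\sup_{t\le T}\log^+\|D\varphi_{T-t}|_{S(x_t)}\|=o(T)$. To see this, fix $\delta>0$ and choose $m$ with $\int\log\|D\varphi_m|_S\|\,d\mu\le\delta m$. Submultiplicativity bounds the logarithm of the norm by

$$\frac1m\int_t^T\log\|D\varphi_m|_{S(x_s)}\|\,ds+Cm,$$

which is at most $\delta T+o(T)$ by Birkhoff's theorem. Thus

$$a_T\le\|\bar M_T\|\le e^{o(T)}\Big(1+\sup_{t\le T}a_t\Big),$$

which proves equation 5.

**Range of the information.** The bound $i_T\ge-o(T)$ follows from equation 3 and Lemma 1. For the upper bound, put

$$v_t=\int_t^\infty e^{-2\int_t^sq}\,ds .$$

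The normal component $\beta=n\cdot z$ of a steered path obeys $\dot\beta=q\beta-n\cdot\alpha$. A control $\alpha_s$ proportional to $e^{-\int_t^sq}n_s$ on a long interval takes $\beta$ from one to zero, at squared cost arbitrarily close to $1/v_t$. What remains lies in $S$ and costs arbitrarily little. Hence $c(x_t,n_t)^2\le1/v_t$.

Since $1/v=2q-\frac d{dt}\log v$ and $v$ is stationary, Lemma 1 gives $\int_0^T\operatorname{tr}H\,dt\ge-2\lambda T-o(T)$. Lemma 2 then gives $i_T\le\lambda T+o(T)$.

Finally, $\hat\lambda_1\le T^{-1}\mathbb E\log\|M_T\|$ by subadditivity, and $(\lambda-2x)^+\le\lambda-x$ on $[0,\lambda]$. This proves the last assertion. □

### B.5 Averaging for weak sensors

On $d\times j$ matrices $v$ of rank $j$, consider functions

$$f(v)=\tfrac12\log\det v^\top v+\chi(\operatorname{span}v)$$

with $\chi$ smooth. Define

$$\mathcal L_\omega f(v)=\frac{d^2}{dt^2}\Big|_{t=0}f(v+t\,\omega\omega^\top v),\qquad\mathcal Lf=\int\mathcal L_\omega f\,w(d\omega).$$

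Both depend only on the span of $v$.

**Lemma 3.** *As $\epsilon\to0$, every limit point of $(\hat\lambda_1+\dots+\hat\lambda_j)/(2\iota)$ lies in $[\min\mathcal Lf,\max\mathcal Lf]$.*

*Proof.* **Expansion.** Let $P_t$ be the heat semigroup. Let $V$ and $\psi^0$ be $\log h$ and $\psi$ minus their spatial means. We use the algebra norm $\sum_k(1+|k|)^n|\hat\phi(k)|$ with $n$ large. In this norm, $P_t$ contracts functions of mean zero by $e^{-t/2}$.

Normalize $h(m,\cdot)=1+\phi_m$ to have mean one. While $\|\phi_m\|\le1$,

$$\phi_{m-1}=P_1\big[\phi_m+\epsilon\psi^0(\cdot,Y_m)\big]+O(\epsilon\|\phi_m\|+\epsilon^2).$$

Backward induction gives $\|\phi_m\|=O(\epsilon)$. Hence, uniformly in time and in the record,

$$V(t)=\epsilon\sum_{m>t}P_{m-t}\psi^0(\cdot,Y_m)+O(\epsilon^2).$$

The corrector $z(t)=\int_t^\infty P_{s-t}V(s)\,ds$ solves $(\partial_t+\frac12\Delta)z=-V$, and

$$z(t)=\epsilon\sum_{m>t}(m-t)P_{m-t}\psi^0(\cdot,Y_m)+O(\epsilon^2). \tag{9}$$

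**Removing the first order.** Put $Z=\nabla^2z$ and $\tilde v_t=(I+Z(t,X_t))M_tv$, where $v$ is an independent uniform orthonormal frame. Then $\mathbb Ef(\tilde v_T)=\mathbb E\log\|\wedge^jM_T\|+O(1)$.

Given the record, Itô's formula and the identity $(u\cdot\nabla)Z+ZH=D(Zu)$ yield

$$d\tilde v=D(Zu)\,Mv\,dt+\sum_l\partial_lZ\,Mv\,dB^l .$$

The drift of $f(\tilde v)$ is therefore

$$\nabla f\big[D(Zu)\tilde v\big]+\frac12\sum_l\nabla^2f\big[\partial_lZ\,\tilde v,\partial_lZ\,\tilde v\big]+O(\epsilon^3).$$

Both displayed terms are $O(\epsilon^2)$. For fixed $\tilde v$, the first has spatial mean zero. By Parseval's identity, the second has spatial mean $\frac12\sum_k|k|^6|\hat z(t,k)|^2\mathcal L_{k/|k|}f$.

**Blocks.** Split time into blocks of integer length $L$. Within a block, the span of $\tilde v$ moves by $O(\epsilon L)$. Condition on the record and on the path before the block. By Girsanov's theorem and Pinsker's inequality, the state at time $s$ into the block is within $O(e^{-s/2}+\epsilon\sqrt L)$ of uniform in total variation. The mean increment of $f(\tilde v)$ over the block is thus

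$$\mathbb E\sum_kc_k\,\mathcal L_{k/|k|}f(\tilde v_{\rm start})+O(\epsilon^2+\epsilon^3L^2),\qquad c_k=\frac{|k|^6}2\int_{\rm block}|\hat z(t,k)|^2dt .$$

As $\epsilon\to0$, any finite set of observations converges in total variation to independent draws from $\nu$. Equation 9, the ergodic theorem and $\int_0^\infty s^2e^{-|k|^2s}ds=2|k|^{-6}$ give

$$\lim_{L\to\infty}\limsup_{\epsilon\to0}\sum_k\mathbb E\Big|\frac{c_k}{\epsilon^2L}-p_k\Big|=0 .$$

Smoothness dominates the sum over $k$. Summing over blocks proves the lemma with $\epsilon^2\sum_kp_k$ in place of $2\iota$.

For $j=d$ we have $\mathcal Lf=-1$. Theorem 1 then shows that the ratio of these two normalizations tends to one. □

### B.6 Proof of Theorem 3

Any symmetric weights on finitely many lattice vectors are realized by $\psi(x,y)=\sum_k\sqrt{p_k}\,e^{ik\cdot(x-y)}$, with $\nu$ uniform on $\mathbb T^d$. This sensor reports the state plus independent noise.

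**Part (c).** Take $\chi=0$, and let $q$ be the squared length of the projection of $\omega$ onto $\operatorname{span}v$. Then

$$f(v+t\omega\omega^\top v)-f(v)=\tfrac12\log\big(1+(2t+t^2)q\big),$$

so $\mathcal L_\omega f=q-2q^2$. Under isotropy, $q$ has mean $j/d$ and second moment $j(j+2)/(d(d+2))$. Hence

$$\mathcal Lf=\frac{j(d-2j-2)}{d(d+2)} .$$

Lemma 3 and differencing in $j$ give equation 6.

For existence, mix the coordinate axes with the diagonals $(\pm1,\dots,\pm1)$ so that $\sum_l\omega_l^4$ has mean $3/(d+2)$. Cubic symmetry determines the other fourth moments.

**Part (b).** Let $d=3$. First take $w$ uniform on the circle of directions $\omega=(2,\cos\phi,\sin\phi)/\sqrt5$, and let

$$f=\tfrac12\log(v_1^2+6v_2^2+6v_3^2).$$

By symmetry and scaling, we may take $v=(s,\sqrt{(1-s^2)/6},0)$. Put $\tau=\sqrt{3(1-s^2)/2}\,\cos\phi$. Then

$$\mathcal L_\omega f=\frac{16}{25}\Big(s+\frac\tau6\Big)^2\Big(\frac52-2(s+\tau)^2\Big).$$

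The odd moments of $\tau$ vanish. Its second and fourth moments are $\frac34(1-s^2)$ and $\frac{27}{32}(1-s^2)^2$. Expanding gives

$$\mathcal Lf=\frac{1+95s^4}{300}>0 .$$

Positivity persists when $w$ is approximated by finitely many lattice directions, so Lemma 3 gives $\hat\lambda_1>0$. For $d>3$, let the sensor ignore the remaining coordinates.

**Part (a): reduction.** For $d=1$, Theorem 1 gives $\hat\lambda_1=-2\iota$. Let $d=2$.

The operator $\mathcal L$ generates a linear diffusion $v\mapsto\Gamma_tv$, whose top exponent we call $\ell$. The function $f(v)=T^{-1}\int_0^T\mathbb E\log|\Gamma_tv|\,dt$ is admissible in Lemma 3, and $\mathcal Lf\le T^{-1}\mathbb E\log\|\Gamma_T\|$. It therefore suffices to show that $\ell<0$.

Two degenerate cases are immediate.

- If $w$ lies on one line, then $H$ is a multiple of a fixed projection, and the sampler's exponents are exactly $0$ and $-2\iota$.
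- If $w$ lies on two orthogonal lines with masses $w_1,w_2>0$, then $\Gamma$ is diagonal and $\ell=-\min(w_1,w_2)$.

**Part (a): the angular diffusion.** In the remaining cases, let $\phi/2$ and $\theta/2$ be the angles of $\omega$ and $v$. Let $a$ and $C$ be the mean and the second moment matrix of $(\cos\phi,\sin\phi)$ under $w$. After a rotation, $C=\operatorname{diag}(c_1,c_2)$ with $c_1,c_2>0$ and $c_1+c_2=1$. Put

$$A=a_1\sin\theta-a_2\cos\theta,\qquad Q=c_1\sin^2\theta+c_2\cos^2\theta .$$

These are the means of $\sin(\theta-\phi)$ and $\sin^2(\theta-\phi)$.

In complex notation, $v+t\omega\omega^\top v=v\big(1+\frac t2(1+e^{-i(\theta-\phi)})\big)$. Differentiating twice gives

$$\mathcal L\big(\log|v|+\chi(\theta)\big)=-\tfrac12(A'+1-Q)+Q\chi''+\big(A+\tfrac12Q'\big)\chi' .$$

The angle is an elliptic diffusion. Its invariant density is proportional to $Q^{-1/2}e^\Phi$, where $\Phi'=A/Q$. The function $\Phi$ is periodic because $A/Q$ changes sign under $\theta\mapsto\theta+\pi$. Write $\langle\cdot\rangle$ for the invariant average.

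The Furstenberg–Khasminskii formula gives $2\ell=-\langle A'+1-Q\rangle$. Since $1-2Q=Q''/2$, integration by parts yields

$$2\ell=\Big\langle\frac{A^2-Q'^2/4-Q^2}{Q}\Big\rangle .$$

Define

$$e=\frac{(\sqrt{c_1}\sin\theta,\,-\sqrt{c_2}\cos\theta)}{\sqrt Q},\qquad\alpha=C^{-1/2}a,\qquad K=\alpha\alpha^\top-C,\qquad G=\langle ee^\top\rangle .$$

Here $|e|=1$, and $|\alpha|\le1$ because $C\succeq aa^\top$. Since $Q'^2/4+Q^2=c_1^2\sin^2\theta+c_2^2\cos^2\theta$,

$$2\ell=\operatorname{tr}(KG)=\tfrac12(|\alpha|^2-1)+\operatorname{tr}(K_0G_0), \tag{10}$$

where $K_0$ and $G_0$ are the traceless parts. We show that they point in opposite directions.

**Part (a): the sign.** Let $\partial=\sqrt Q\,\frac d{d\theta}$. Every smooth periodic $F$ satisfies

$$\langle\partial F+(\alpha\cdot e)F\rangle=0. \tag{11}$$

Put $e^\perp=(-e_2,e_1)$ and $\kappa=\sqrt{c_1c_2/Q}$. Direct computation gives

$$\partial e=\kappa e^\perp,\qquad\kappa^2=c_2e_1^2+c_1e_2^2,\qquad\partial\kappa=(c_1-c_2)e_1e_2 .$$

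With $F=\kappa+\alpha\cdot e^\perp$, equation 11 becomes $\langle e^\perp\cdot Ke\rangle=0$. This says that $K_0$ and $G_0$ are linearly dependent.

Next write $\Phi=a_1\Phi_1+a_2\Phi_2$. The function $\Phi_1$ is an odd function of $\cos\theta$ with the sign of $e_2$. The function $\Phi_2$ is an odd function of $\sin\theta$ with the sign of $-e_1$. Summing over the four quadrants shows that $G_{12}$ is a positive multiple of

$$-\int_0^{\pi/2}|e_1e_2|\,\sinh(a_1|\Phi_1|)\,\sinh(a_2|\Phi_2|)\,Q^{-1/2}d\theta .$$

If $a_1a_2\ne0$, then $G_{12}$ and $K_{12}=\alpha_1\alpha_2$ have opposite signs. Hence $\operatorname{tr}(K_0G_0)<0$, and equation 10 gives $\ell<0$. By continuity in $a$, we always have $\operatorname{tr}(K_0G_0)\le0$. This settles the case $|\alpha|<1$ as well.

The only case left is, after a rotation, $\alpha=(1,0)$. Then $2\ell=c_2\langle e_1^2-e_2^2\rangle$. Equation 11 with $F=e_1$ gives

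$$2\langle e_1^2\rangle=2\langle\kappa e_2\rangle<\langle\kappa^2+e_2^2\rangle=c_2\langle e_1^2\rangle+(1+c_1)\langle e_2^2\rangle .$$

The inequality is strict because $\kappa>0$ while $e_2$ changes sign. Since $2-c_2=1+c_1$, we conclude that $\langle e_1^2\rangle<\langle e_2^2\rangle$, and so $\ell<0$. □
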